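# The Statistical Cost of Feedback Is Additive

Claude

*Autonomous unpublished manuscript*

## Abstract

Does each member of a feedback component cost a logarithmic number of samples? We study exact recovery of the condensation of a cyclic linear non-Gaussian model on $p$ variables. For strongly connected components (SCCs) with at most $s$ nodes and $d$ external parents, Oh, Han and Park (2026) obtained the structural rate $s\log(ep/s)+d\log(ep/d)$ and proved minimax optimality for fixed $s$ and $d$. We show that the cost is additive when the signal is held fixed. Suppose that every directed cut of an SCC and every external parent has strength at least $\gamma$ in operator norm. For well-conditioned models with sub-Gaussian, uniformly non-Gaussian noise, we prove that order $\gamma^{-2}\{s+\log(p/\delta)\}$ samples are necessary and order $\gamma^{-2}\{s+d+\log(p/\delta)\}$ are sufficient for error probability $\delta$. The bounds match in all parameters when $d=O(s+\log p)$. For fixed $\gamma$, the minimax sample size is of order $s+\log(p/\delta)$ for every $d$. Individual edges may be arbitrarily weak, and neither stability nor principal invertibility is assumed. The estimator is not computationally efficient, and we show that polynomial tests of logarithmic degree can require order $\gamma^{-2}s\log p$ samples.

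## 1 Introduction

Observational data need not determine the graph of a linear non-Gaussian (LiNG) model with cycles (Lacerda et al., 2008). They do determine its condensation, which consists of the SCCs and the edges between them (Sharifian et al., 2025; Madaleno et al., 2026). Oh, Han and Park (2026), henceforth OHP, began the minimax study of this target. They prove a lower bound of order
$$s\log(ep/s)+d\log(ep/d),\tag{1}$$
and their algorithm BlockExo needs (1) times an inverse squared separation margin.

These two bounds concern different model classes. The signal in the lower-bound constructions vanishes as $s$ and $d$ grow, whereas the upper bound has order (1) only if the signal stays fixed. The minimax rate for growing SCCs was therefore left open.

We compare both sides on one class, indexed by a cut strength $\gamma$. Its minimax sample size $n^*$ satisfies
$$c\,\frac{s+\log(p/\delta)}{\gamma^2}\ \le\ n^*\ \le\ C\,\frac{s+d+\log(p/\delta)}{\gamma^2}.\tag{2}$$
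The upper bound is too small to pay for a union bound over the $\binom ps$ candidate SCCs. It rests instead on a rigidity property: only $e^{O(m(s+\log p))}$ structures are compatible with $m$ local disagreements with a given model. A competitor that is expensive to describe must disagree with the truth in many places, and a single test can pool those disagreements.

**Related work.** OHP is the closest work. Madaleno et al. (2026) recover the condensation in polynomial time, with a sample bound linear in $p$ that depends on the smallest edge weight. Oh et al. (2025) treat acyclic models, and Auddy and Yuan (2025) treat dense independent component analysis (ICA). Appendix A gives further comparisons and credits the techniques we borrow.

The paper makes three contributions.

- **A stronger lower bound.** Theorem 3.1 holds at every small signal level. At the level used by OHP, it raises (1) to $(s+d)(s+\log p)$.
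- **Rigidity of the condensation.** Theorem 4.2 counts the structures near a given model, without a minimum edge weight.
- **Optimal recovery for growing SCCs.** Theorem 5.1 and Corollary 5.2 give the upper bound and the minimax rates. Under OHP's own margins and uniform non-Gaussianity, the factor (1) in their guarantee drops to $s+d+\log p$ (Proposition 5.3).

The appendices contain all proofs.

## 2 Model and cut separation

**Cyclic LiNG model.** We observe $n$ independent copies of $X=BX+\varepsilon\in\mathbb R^p$, with $p\ge2$. The matrix $B$ has zero diagonal, $\mathrm{Id}-B$ is invertible, and $j\to i$ is an edge when $B_{ij}\neq0$. The noises $\varepsilon_i$ are independent and centered, with standard deviations $\sigma_i>0$. Put
$$W=\operatorname{diag}(\sigma)^{-1}(\mathrm{Id}-B),\qquad A=W^{-1},\qquad Z=WX,\qquad \Sigma=\operatorname{Cov}(X)=AA^\top .$$
We call the $Z_i$ the sources. The rows of $W$ are $w_i^\top$ and the columns of $A$ are $a_i=\Sigma w_i$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm.

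**Assumption 2.1 (Tails and conditioning).** We have $\mathbb E\exp(Z_i^2/K^2)\le2$ for all $i$, and the eigenvalues of $\Sigma$ lie in $[\lambda^{-1},\lambda]$.

**Assumption 2.2 (Uniform non-Gaussianity).** Each $Z_i$ has Kolmogorov distance at least $\nu>0$ from $N(0,1)$.

A model satisfying both is *regular*. It has $\|W\|,\|A\|\le\sqrt\lambda$. OHP's regularity condition implies Assumption 2.1. Assumption 2.2 is additional to theirs and excludes the single Gaussian source that they allow. The noise laws are unknown and may be discrete or differ across nodes. Constants $c,C>0$ depend only on $(K,\lambda,\nu)$ and may change between occurrences.

**Recovery target.** For an SCC $S$, let $P(S)=\{j\notin S:B_{S,j}\ne0\}$ be its external parents, and call $N(S)=S\cup P(S)$ its *family*. Write $s_{\max}=\max_S|S|$ and $d_B=\max_S|P(S)|$. The *pattern* of a model is the set of pairs $(S,P(S))$. It determines the condensation. Our lower bound concerns the SCC partition alone, while our estimator recovers the whole pattern.

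**Cut strength.** Let $\gamma(M)$ be the smallest of the numbers
$$\|W_{I,S\setminus J}\|\quad(I,J\subsetneq S,\ |I|=|J|\ge1),\qquad\qquad \|W_{S,j}\|\quad(j\in P(S)),\tag{3}$$
over all SCCs $S$ of the model $M$. An empty minimum is $+\infty$.

For $I=J$, the first matrix holds the standardized weights of the edges entering $J$ from the rest of $S$. For $I\ne J$ it contains a diagonal entry $1/\sigma_i$, so these terms matter only when a noise variance is large. The cut strength is never below the smallest nonzero $|W_{ij}|$, and it can exceed it by an arbitrary factor.

For $0<\gamma\le1$, let $\mathcal M=\mathcal M_{p,s,d}(\gamma)$ be the class of regular models with $s_{\max}\le s$, $d_B\le d$ and $\gamma(M)\ge\gamma$. Let $n^*$ be the least sample size at which some estimator, possibly randomized, recovers the condensation with probability at least $1-\delta$ throughout $\mathcal M$.

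## 3 Necessary sample costs under cut separation

**Theorem 3.1 (Lower bound).** There are universal constants $c,\gamma_0,\nu_0>0$ with the following property. If $K\ge2$, $\lambda\ge4$, $\nu\le\nu_0$, $2\le s\le p$, $d\ge0$, $\gamma\le\gamma_0$ and $0<\delta\le1/4$, then
$$n^*\ge c\,\gamma^{-2}\{s+\log(p/\delta)\}.$$

The term $s/\gamma^2$ arises from deciding whether two known cycles are joined by diffuse feedback. Only two condensations are involved, so counting SCC partitions cannot reveal this cost.

The models in the proof are principally invertible, as OHP require. OHP's two constructions have cut strengths of order $s^{-1/2}$ and $d^{-1/2}$. At $\gamma\asymp(s+d)^{-1/2}$, Theorem 3.1 gives $(s+d)(s+\log p)$. This is at least of order (1), and it is quadratic in $s$.

The product $s\log p$ reappears when the tests are restricted.

**Proposition 3.2 (Low-degree tests).** Take $K,\lambda,\nu$ as in Theorem 3.1. Let $s$ be a power of two with $2\le s\le p^{1/3}$, let $\gamma\le\gamma_0/\sqrt s$, and let $D\ge\log p$. The class $\mathcal M_{p,s,0}(\gamma)$ contains an edgeless model and supports a prior on models with an SCC of size $s$, with sample laws $\mathbb P_0$ and $\mathbb P_1$, such that the following holds. If $n\le c\,s\log^2p/(D\gamma^2)$, every polynomial $f$ of degree at most $D$ in the sample satisfies
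$$|\mathbb E_1f-\mathbb E_0f|\le Cp^{-1/12}\sqrt{\operatorname{Var}_0f}.$$

This is evidence of computational hardness in the sense of Kunisky et al. (2019). It is not a lower bound against all efficient algorithms.

## 4 Population principles for comparing cyclic models

### 4.1 Stein vectors and local discrepancies

Let $\mathcal G$ consist of the functions $\cos(t\,\cdot)$ and $\sin(t\,\cdot)$ for $t\in\{1/T,2/T,\dots,1\}$. The integer $T=T(K,\lambda,\nu)$ is fixed in Lemma C.4. Put $\mathcal G_0=\mathcal G\cup\{0\}$, where $0$ is an extra label, and define
$$\psi^M_0(u)=\Sigma u,\qquad \psi_g^M(u)=\mathbb E[Xg(u^\top X)]-\mathbb E[g'(u^\top X)]\,\Sigma u\quad(g\in\mathcal G).$$
For a matrix $U$ with rows $u_i^\top$, let $\Psi_g^M(U)$ be the matrix with columns $\psi_g^M(u_i)$.

We will permute the sources of a model and change their signs. After such a *relabelling*, an SCC $S$ has a source set $I_S$ of size $|S|$, which replaces $S$ as the row index set in (3). Initially $I_S=S$.

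Consider an ordered pair of models $(M,M')$. A *window* is the union of a family of $M$ and a family of $M'$. Let $Y$ be a matrix whose rows are indexed by variables and whose columns are indexed by the sources of $M$. For an integer $m\ge1$, define
$$\|Y\|_{[m]}^2=\max\Big\{\sup\sum_{k=1}^m\|(Yb_k)_{H_k}\|^2,\ \ \max\sum_{k}\|Y_{j_k,I_{S_k}}\|^2\Big\}.\tag{4}$$
In the first term, the $H_k$ are windows, each $b_k$ is supported on the sources of one SCC of $M$, and $\|[b_1\cdots b_m]\|\le1$. The second term ranges over at most $m$ distinct pairs consisting of a variable $j_k$ and an SCC $S_k$ of $M$. This norm depends on the models only through their patterns.

The *discrepancy at level $m$* is
$$\rho_m(M,M')=\max_{g\in\mathcal G_0}\max\Big\{\|\Psi^M_g(W)-\Psi_g^{M'}(W)\|_{[m]},\ \|\Psi^{M'}_g(W')-\Psi_g^{M}(W')\|_{[m]}\Big\},$$
where the second norm is that of the pair $(M',M)$. It is symmetric, nondecreasing in $m$, and unchanged by relabelling.

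**Proposition 4.1 (Stability).** For regular $M,M'$ and $m\ge1$, the sources of $M$ can be relabelled so that
$$\|A-A'\|_{[m]}+\|\Sigma'(W-W')^\top\|_{[m]}\le C\rho_m(M,M').$$

### 4.2 Rigidity of the condensation

For $M^0\in\mathcal M$, let $\mathcal B_m(M^0)$ be the set of patterns of those $M\in\mathcal M$ with $\rho_m(M,M^0)\le c_*\gamma\sqrt m$.

**Theorem 4.2 (Rigidity).** There is $c_*=c_*(K,\lambda,\nu)>0$ such that, for all $M^0\in\mathcal M$ and $m\ge1$,
$$\log|\mathcal B_m(M^0)|\le C(m-1)(s+\log p).$$
In particular, $\mathcal B_1(M^0)$ contains only the pattern of $M^0$.

The proof intersects the SCCs of $M$ with those of $M^0$. The two models nearly agree on all but $O(m)$ of the intersections. Each exceptional intersection lies in an SCC of $M^0$, so it takes $O(s+\log p)$ bits to name. The exceptional intersections, grouped by the SCC of $M$ containing them, determine the entire partition of $M$.

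## 5 Finite-sample recovery and minimax optimality

### 5.1 Estimator

Put $\eta=\epsilon\gamma$ for a small constant $\epsilon$, and split the sample into two parts. Let $\widehat\psi_g$ be the plug-in version of $\psi_g$ computed on the first part. A model $M$ is *locally consistent* if
$$\|(\widehat\psi_g(u)-\psi^M_g(u))_H\|\le\eta\tag{5}$$
for all $g\in\mathcal G_0$, all unions $H$ of at most three of its families, and all $u$ supported on $H$ with $\|u\|\le\sqrt\lambda$.

The second part supplies estimates $\widehat f(g,U,V)$ of the trace inner products $\langle V,\Psi^M_g(U)\rangle$ (Lemma D.3). Each ordered pair of patterns has a finite set $\mathcal V_m(\tau_1,\tau_2)$ of test matrices (Lemma D.2). For $V$ in this set, obtain $\overline V$ by setting to zero the singular values that exceed $1/(\eta\sqrt m)$. Let $m_0=\lceil Cp/\gamma^2\rceil$ with $C$ sufficiently large.

> **Algorithm 1: recovery by pooled tests**
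>
> 1. Retain the locally consistent models in $\mathcal M$.
> 2. For each pattern $\tau$ among them, choose one retained model with that pattern. Call its matrix $W$ the pilot $U_\tau$.
> 3. Accept a retained model $M$ with pattern $\tau$ if
> $$|\widehat f(g,U_{\tau_1},\overline V)-\langle\overline V,\Psi_g^M(U_{\tau_1})\rangle|\le\eta\sqrt m\tag{6}$$
> for all $m\le m_0$, all $\tau'\in\mathcal B_m(M)$ that have a pilot, both orderings $(\tau_1,\tau_2)$ of $(\tau,\tau')$, all $V\in\mathcal V_m(\tau_1,\tau_2)$ and all $g\in\mathcal G_0$.
> 4. Return the pattern of any accepted model, or failure if there is none.

Each model faces only the tests generated by its own neighbours. Thus Theorem 4.2 controls the number of tests that the true model must pass.

### 5.2 Main recovery guarantee

**Theorem 5.1 (Upper bound).** Let $s\ge1$, $d\ge0$, $0<\gamma\le1$ and $0<\delta<1$. There are constants $\epsilon,C>0$, depending only on $(K,\lambda,\nu)$, such that if
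$$n\ge C\gamma^{-2}\{s+d+\log(p/\delta)\},$$
then Algorithm 1 returns the true pattern with probability at least $1-\delta$ under every model in $\mathcal M_{p,s,d}(\gamma)$.

### 5.3 Minimax optimality

**Corollary 5.2 (Minimax rates).** Under the conditions of Theorem 3.1:

1. If $d=O(s+\log(p/\delta))$, then $n^*\asymp\gamma^{-2}\{s+\log(p/\delta)\}$.
2. For fixed $\gamma$, we have $n^*\asymp s+\log(p/\delta)$, uniformly over all $d$.
3. If the constraints on $s_{\max}$ and $d_B$ are replaced by $s_{\max}+d_B\le k$, where $2\le k\le p$, then $n^*\asymp\gamma^{-2}\{k+\log(p/\delta)\}$.

For comparison with the last statement, (1) has order $k\log(ep/k)$ when $k=s+d\le p$.

OHP state their guarantee in terms of two margins $\Delta_{\rm par}$ and $\Delta_{\mathcal D}$, which we recall in Appendix E. These margins bound the cut strength from below.

**Proposition 5.3 (Comparison of margins).** Let $\mathcal D$ be either score analyzed by OHP: standardized squared distance covariance, or Gaussian HSIC with a fixed bandwidth. Under Assumption 2.1,
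$$\gamma(M)\ge c\min\{1,\Delta_{\rm par},\Delta_{\mathcal D}\},$$
where $c$ may also depend on the bandwidth.

Hence $C\Delta^{-2}\{s+d+\log(p/\delta)\}$ samples suffice for regular models whose two margins are at least a given $\Delta\le1$. The bound for BlockExo has order $\Delta^{-2}\{s\log(ep/s)+d\log(ep/d)+\log(1/\delta)\}$. For example, with $s\asymp d\asymp\log p$ and fixed $\Delta,\delta$, the guarantee improves from $\log^2p$ to $\log p$.

## 6 Discussion

At fixed cut strength, SCC size and dimension contribute separate terms to the sample cost, and external parents do not change its order.

Three questions remain. First, when $\gamma\to0$ and $d\gg s+\log p$, the bounds in (2) do not match, and we do not claim that the term $d/\gamma^2$ is necessary. Second, our constants depend on $\nu$ through a compactness argument and are not explicit. Third, Algorithm 1 searches the whole model class, so it does not replace BlockExo in practice. Proposition 3.2 suggests that efficient methods cannot always attain its rate.

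## A Related work: separation conditions and techniques

**Recovery guarantees.** Madaleno et al. (2026) threshold an ICA estimate entry by entry, so their guarantee is not uniform over $\mathcal M_{p,s,d}(\gamma)$. OHP measure separation through pairs of scalar residuals and control all candidate blocks simultaneously, which produces the logarithms in (1). Auddy and Yuan (2025) show that dense ICA has sample complexity linear in the dimension. In our problem the locations of the mixed blocks are also unknown. Bunea et al. (2020) obtain minimax thresholds for partitioning variables under a latent covariance model.

**Borrowed ideas.** Constructing estimators from tests and local entropy goes back to Le Cam (1973) and Birgé (2006). The vector $\psi_g$ is the FastICA update of Hyvärinen (1999), written without whitening. Treating rows and columns as separate objects follows Dulmage and Mendelsohn (1958). The parent count in Theorem 4.2 is a matrix version of an argument for the Dantzig selector (Candès and Tao, 2007). The lower bound uses OHP's noise law and a random rank-one alternative of the kind used by Ramdas et al. (2016) for Gaussian independence testing.

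## B Lower-bound proofs

Let the sources be $Z_i=(R_i+\zeta_i)/\sqrt2$, with independent uniform signs $R_i$ and standard Gaussians $\zeta_i$. This law satisfies the tail condition with $K=2$. Let $\nu_0>0$ be its Kolmogorov distance from $N(0,1)$. Put $\theta=2\gamma$ and take $\gamma_0\le1/20$.

Every model below has $W=O^\top W_0$, where $O$ is orthogonal, $\|O-\mathrm{Id}\|\le\theta$ and $\|W_0-\mathrm{Id}\|\le1/4$. Hence $\|W-W_0\|\le1/8$ and $\|W-\mathrm{Id}\|<1/2$. Such a $W$ defines a regular, principally invertible model with $\sigma_i=1/W_{ii}$.

We reveal the signs to the estimator, which can only help it. Conditionally on them,
$$\sqrt2\,W_0X-R\sim N\big((O-\mathrm{Id})R,\ \mathrm{Id}\big).\tag{7}$$
For two rotations $O,O'$, put $Q=(O-\mathrm{Id})^\top(O'-\mathrm{Id})$. The inner product of the two means in (7) is $R^\top QR$. We use the following bound, with universal constants, from the proof of Theorem 1.1 of Rudelson and Vershynin (2013):
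$$\mathbb E\exp\{\pm(R^\top QR-\operatorname{tr}Q)\}\le\exp(C\|Q\|_F^2)\qquad\text{if }\|Q\|\le c.\tag{8}$$
It applies when $\gamma_0$ is small, because $\|Q\|\le\theta^2$.

### B.1 Proof of Theorem 3.1

**The term $s/\gamma^2$.** Fix disjoint sets $S_1,S_2$ of size $t=\lfloor s/2\rfloor$. Let $W_0=\mathrm{Id}-B_0$, where $B_0$ places a directed cycle with weights $1/4$ on each set. If $t=1$, take $B_0=0$. The null model has $O=\mathrm{Id}$ and cut strength at least $1/4$.

For the alternatives, draw $a$ and $b$ supported on $S_1$ and $S_2$, with independent uniform entries $\pm t^{-1/2}$. Let $O$ rotate their span by the angle $\theta$. We check (3) for $S=S_1\cup S_2$.

- If $I\neq J$, the submatrix contains a diagonal entry, which is at least $7/8$.
- If $I=J$ splits $S_1$ or $S_2$, it contains a cycle entry of magnitude at least $1/8$.
- If $I=J\in\{S_1,S_2\}$, its norm is at least $\frac34\sin\theta\ge\gamma$.

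Thus every alternative belongs to $\mathcal M_{p,s,0}(\gamma)$ and has $S$ as an SCC, unlike the null model.

Write $O-\mathrm{Id}=[a\ b]E[a\ b]^\top$, where $E$ is $2\times2$ and $\|E\|\le\theta$. For an independent copy $(a',b')$, put $\alpha=a^\top a'$, $\beta=b^\top b'$ and $\Lambda=\operatorname{diag}(\alpha,\beta)$. Then $Q=[a\ b]E^\top\Lambda E[a'\ b']^\top$, so
$$\operatorname{tr}Q=\operatorname{tr}(E^\top\Lambda E\Lambda)\le\theta^2(\alpha^2+\beta^2),\qquad\|Q\|_F^2\le\theta^4(\alpha^2+\beta^2).$$
By (7) and (8), the $\chi^2$ divergence of the mixture from the null satisfies
$$1+\chi^2=\mathbb E_{O,O'}\big(\mathbb E_Re^{R^\top QR}\big)^n\le\mathbb E\,e^{Cn\theta^2(\alpha^2+\beta^2)}\le(1-2Cn\theta^2/t)^{-1}$$
whenever $2Cn\theta^2<t$. The last step holds because $\alpha$ and $\beta$ are independent averages of $t$ signs. If $n\le cs/\gamma^2$, then $\chi^2<1$ and the total variation distance is below $1/2$. Every estimator then has worst-case error above $1/4$.

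**The term $\log(p/\delta)/\gamma^2$.** Take $W_0=\mathrm{Id}$. For $j=2,\dots,p$, let $M_j$ rotate coordinates $1$ and $j$ by $\theta$. These models lie in the class, and $\{1,j\}$ is the only nontrivial SCC of $M_j$. By (7), the Kullback–Leibler divergence of $M_j$ from the edgeless model is at most $\frac12\|O-\mathrm{Id}\|_F^2\le\theta^2$ per observation.

Suppose an estimator has error at most $\delta$. For some $j$, it returns the condensation of $M_j$ with probability at most $\delta/(p-1)$ under the edgeless model. It does so with probability at least $1-\delta$ under $M_j$. Data processing gives
$$n\theta^2\ge(1-\delta)\log\frac{p-1}{\delta}-\log2\ge\frac18\log\frac p\delta.$$
The larger of the two lower bounds is at least their average. ∎

### B.2 Proof of Proposition 3.2

Start from $H=(1)$ and iterate $H\mapsto\left(\begin{smallmatrix}H&H\\-H^\top&H^\top\end{smallmatrix}\right)$. This gives an $s\times s$ sign matrix with $HH^\top=s\,\mathrm{Id}$ and $H+H^\top=2\,\mathrm{Id}$. Hence $\Omega=(H-\mathrm{Id})/\sqrt{s-1}$ is skew-symmetric and orthogonal.

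Take $W_0=\mathrm{Id}$. Let $O$ equal $\cos\theta\,\mathrm{Id}+\sin\theta\,\Omega$ on a uniformly random $s$-set $S$, and the identity elsewhere. Each directed cut of $S$ has a row or column with at least $s/2$ entries. Therefore the cut strength is at least $\sin\theta/\sqrt2\ge\gamma$.

Write $\exp_D(x)=\sum_{j\le D}x^j/j!$. In a standard Gaussian model with a random mean, the degree-$D$ projection of the likelihood ratio has squared norm equal to the expectation of $\exp_D$ at the inner product of two independent means (Kunisky et al., 2019, Theorem 2.6). Apply this to (7) given the signs, and then use Cauchy–Schwarz over the signs:
$$(\mathbb E_1f-\mathbb E_0f)^2\le\operatorname{Var}_0f\cdot\Big\{\mathbb E\exp_D\Big(\sum_{i\le n}R^{(i)\top}QR^{(i)}\Big)-1\Big\}.$$

Let $k=|S\cap S'|$ and $\mu=n\theta^2/s$. The matrix $Q$ has rank at most $k$. Since $\theta^2\le1/s$,
$$n\|Q\|_F^2\le n\theta^4k\le\mu k,\qquad n|\operatorname{tr}Q|\le n\Big\{\frac{k(k-1)\theta^2}{s-1}+k\theta^4\Big\}\le2\mu k^2.$$
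We have $|\exp_D(x+y)|\le\exp_D(|x|)e^{|y|}$ and $\exp_D(|x|)\le\sum_j(|x|D)^j/(j!)^2\le e^{2\sqrt{|x|D}}$. An overlap of size $k$ has probability at most $(s^2/p)^k\le p^{-k/3}$. By (8), the expression in braces is at most
$$2\sum_{k\ge1}\exp\big\{k\big(C\mu+3\sqrt{\mu D}-\tfrac13\log p\big)\big\}.$$
For small $c$, the hypothesis on $n$ gives $C\mu+3\sqrt{\mu D}\le\frac16\log p$. The sum is then at most $Cp^{-1/6}$. ∎

## C Population proofs

Fix a topological order of the SCCs of each model. We use three facts about block triangular matrices repeatedly:

- $W_{ij}=0$ if variable $j$ belongs to a later SCC than source $i$.
- $A_{ji}=0$ if variable $j$ belongs to an earlier SCC than source $i$.
- $W_{I_S,S}A_{S,I_S}=\mathrm{Id}$.

Definition (4) directly gives
$$\|Y\|_{[m]}\le\min\{\|Y\|_F,\sqrt m\max_S\|Y_{\cdot,I_S}\|\},\qquad\|YO\|_{[m]}\le\|O\|\|Y\|_{[m]},\qquad\|Y\|^2_{[h]}\le\lceil h/m\rceil\|Y\|^2_{[m]},\tag{9}$$
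where $O$ is any matrix that is block diagonal with respect to the sets $I_S$.

Let $|z|_m$ be the Euclidean norm of the $m$ largest entries of a nonnegative vector $z$. Then
$$\|Y_{\cdot,I}\|\le\max_{i\in I}z_i\ \text{ for all }I\quad\Longrightarrow\quad\|Y\|_{[m]}\le2|z|_m.\tag{10}$$
Indeed, the corresponding $m$ columns have Frobenius norm at most $|z|_m$, and the other columns have operator norm at most $|z|_m/\sqrt m$.

### C.1 Cuts and Stein vectors

**Lemma C.1 (Cuts of an inverse).** Suppose $\|Q\|,\|Q^{-1}\|\le\sqrt\lambda$ and $|I|=|J|$, and put $\theta=\|Q_{I,J^c}\|$. Then $\|(Q^{-1})_{J,I^c}\|\le2\lambda\theta$. If $\theta\le1/(2\sqrt\lambda)$, then also $\|(Q_{I,J})^{-1}\|\le2\sqrt\lambda$.

*Proof.* The least singular value of $Q_{I,J}$ is at least $\lambda^{-1/2}-\theta$, which gives the second claim. For such $\theta$, the first follows from $Q_{I,J}(Q^{-1})_{J,I^c}=-Q_{I,J^c}(Q^{-1})_{J^c,I^c}$. For larger $\theta$ it is trivial. ∎

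Let $M\in\mathcal M$, and let $I\subsetneq I_S$ and $J\subsetneq S$ have equal positive size. Applying the lemma to $A_{S,I_S}$ gives $\|W_{I_S\setminus I,J}\|\le2\lambda\|A_{S\setminus J,I}\|$. Hence
$$\|W_{I,S\setminus J}\|\ge\gamma,\qquad\|A_{S\setminus J,I}\|\ge\gamma/(2\lambda).\tag{11}$$

**Lemma C.2 (Stein vectors).** Let $M$ be regular and $g\in\mathcal G$. The following hold with constants independent of $T$.

1. If $\|u\|\le\sqrt\lambda$ and $x=A^\top u$, then $\psi_g^M(u)=A\chi(x)$ with $|\chi_l(x)|\le Cx_l^2$.
2. $\psi^M_g(w_i)=\xi_{g,i}a_i$, where $\xi_{g,i}=\mathbb E[Z_ig(Z_i)-g'(Z_i)]$.
3. If $\|U\|,\|U'\|\le\sqrt\lambda$, then for every $I$,
$$\|(\Psi_g^M(U)-\Psi_g^M(U'))_{\cdot,I}\|\le C\max_{i\in I}\|u_i-u_i'\|.$$
In particular, $\|\Psi^M_g(U)\|\le C$.

*Proof.* Treat cosine and sine together by taking $g(y)=e^{\mathrm ity}$. Independence gives $\psi_g^M(u)=A\chi(x)$ with
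$$\chi_l(x)=h_l(tx_l)\,\mathbb E\exp\Big(\mathrm it\sum_{k\ne l}x_kZ_k\Big),\qquad h_l(y)=\mathbb E[(Z_l-\mathrm iy)e^{\mathrm iyZ_l}].$$
We have $h_l(0)=h_l'(0)=0$ and $|h_l''|\le C$ on $[-\lambda,\lambda]$. This proves the first two claims.

The second factor in $\chi_l$ is bounded by one and is 1-Lipschitz in $x$. Put $x_i=A^\top u_i$ and $x'_i=A^\top u_i'$. Then $|\chi_l(x_i)-\chi_l(x_i')|\le CP_{il}Q_{il}$, where
$$P_{il}=|x_{il}-x'_{il}|+|x_{il}|\,\|x_i-x_i'\|,\qquad Q_{il}=|x_{il}|+|x_{il}'|.$$
Row $i$ of $P$ has norm at most $C\|u_i-u_i'\|$, and every column of $Q$ has norm at most $2\lambda$. For unit vectors $\alpha,\beta$ with $\alpha$ supported on $I$,
$$\sum_{i,l}|\alpha_i|P_{il}Q_{il}|\beta_l|\le\Big(\sum_{i,l}\alpha_i^2P_{il}^2\Big)^{1/2}\Big(\sum_{i,l}Q_{il}^2\beta_l^2\Big)^{1/2}\le C\max_{i\in I}\|u_i-u'_i\|.$$
This proves the third claim. Its last assertion is the case $U'=0$. ∎

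**Lemma C.3 (Compactness).**

1. There are $q_0,T_0$ and $\nu_1>0$, depending only on $(K,\nu)$, such that each source $Z_i$ of a regular model has a cumulant of magnitude at least $\nu_1$ and of order between $3$ and $q_0$. Moreover, $\max_{g\in\mathcal G}|\xi_{g,i}|\ge\nu_1$ whenever $T\ge T_0$.
2. For every $\omega>0$ there are $T\ge T_0$ and $e_0>0$ with the following property. Let $M,M'$ be regular and $\|u\|,\|v\|\le\sqrt\lambda$. Suppose that $|z^\top(\psi^M_g(u)-\psi_g^{M'}(u))|\le\sqrt\lambda\,e_0$ for $z\in\{u,v\}$ and all $g\in\mathcal G_0$. Then the cumulants $\operatorname{cum}(z^\top X,u^\top X,\dots,u^\top X)$ of orders $2,\dots,q_0$ differ by at most $\omega$ between the models.

*Proof.* A uniformly sub-Gaussian sequence of laws on $\mathbb R$ or $\mathbb R^2$ has a weakly convergent subsequence. Along it, moments converge, and characteristic functions and their derivatives converge locally uniformly. The limit is determined by its moments.

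If the cumulant assertion in part 1 failed, some limit would have no cumulants above order two. If the assertion about $\xi_{g,i}$ failed, the characteristic function of some limit would satisfy $\phi'(t)=-t\phi(t)$ on $[0,1]$. In both cases the limit is $N(0,1)$. Weak convergence to a continuous distribution function is uniform, so this contradicts Assumption 2.2.

If part 2 failed, let $T\to\infty$ and $e_0\to0$ along counterexamples. Take limits of the two laws of $(Y_1,Y_2)=(u^\top X,v^\top X)$. For $a=1,2$, the limits agree on $\mathbb E Y_aY_1$ and on $\mathbb E[(Y_a-\mathrm it\,\mathbb EY_aY_1)e^{\mathrm itY_1}]$ for all $t\in[0,1]$. Comparing Taylor coefficients, they agree on
$$\mathbb E[Y_aY_1^k]-k\,\mathbb E[Y_aY_1]\,\mathbb E[Y_1^{k-1}]\qquad(k\ge1).$$
By induction on $k$, first for $a=1$, they agree on every $\mathbb E[Y_aY_1^k]$. These moments determine the stated cumulants, a contradiction. ∎

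### C.2 Stability

For regular $M,M'$, define
$$e_i=\max_{g\in\mathcal G_0}\max_{\text{windows }H}\|(\psi_g^M(w_i)-\psi_g^{M'}(w_i))_H\|,\qquad r_i=\min_{j,\pm}\|w_i\pm w_j'\|.$$
Define $e'_j$ in the same way, with $w_j'$ in place of $w_i$.

**Lemma C.4 (Matching one row).** There are constants $T\ge T_0$ and $c_1,C>0$ such that
$$r_i\le C\big(e_i+\max\{e_j':|w_i^\top a_j'|\ge c_1\}\big),$$
where an empty maximum is zero.

*Proof.* Choose a small $\omega>0$, depending only on $(K,\lambda,\nu)$, and take $T,e_0$ from Lemma C.3(2). The constants multiplying $\omega$ below do not depend on $T$. Since $r_i\le2\sqrt\lambda$, we may assume $e_i\le e_0$.

Put $x=A'^\top w_i$, and let $j$ maximize $|x_j|$. Change the sign of source $j$ of $M'$ so that $x_j>0$. The vectors $w_i$ and $w_j'$ are supported in a common window. Choose $3\le q\le q_0$ such that the $q$th cumulant $\kappa$ of $Z_i$ has $|\kappa|\ge\nu_1$. Let $\kappa_l'$ be the $q$th cumulants of the sources of $M'$. Lemma C.3(2) gives
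$$\big|\|x\|^2-1\big|\le\omega,\qquad\nu_1-\omega\le\Big|\sum_l\kappa_l'x_l^q\Big|\le Cx_j.$$
Thus $x_j\ge c_1$, with $c_1$ independent of $\omega\le\nu_1/2$. We may therefore also assume $e_j'\le e_0$.

*Coarse bound.* Put $y=w_j'^\top a_i$. Apply Lemma C.3(2) with $(u,v)=(w_i,w_j')$ and with $(u,v)=(w_j',w_i)$. This gives
$$|y-x_j|\le\omega,\qquad|\kappa y-\kappa_j'x_j^{q-1}|\le\omega,\qquad|\kappa y^{q-1}-\kappa_j'x_j|\le\omega.$$
Eliminating $\kappa_j'$ yields $|\kappa y\{1-(x_jy)^{q-2}\}|\le C\omega$. Since $y\ge c_1/2$, we obtain $|1-x_j^2|\le C\omega$. Hence $\varrho^2:=\sum_{l\ne j}x_l^2\le C\omega$.

*Linear bound.* The vector $v=w_i-x_jw_j'$ is supported in a window. The vector $A'^\top v$ is $x$ with its $j$th entry set to zero, so $\|v\|\le\sqrt\lambda\varrho$. Choose $g$ such that $\xi=\xi_{g,i}$ has $|\xi|\ge\nu_1$. Since $\psi^M_g(w_i)=\xi\psi_0^M(w_i)$, Lemma C.2(1) for $M'$ gives
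$$Ce_i\varrho\ge\big|v^\top\{\psi_g^{M'}(w_i)-\xi\psi_0^{M'}(w_i)\}\big|=\Big|\sum_{l\ne j}x_l\{\chi_l(x)-\xi x_l\}\Big|\ge\nu_1\varrho^2-C\varrho^3.$$
For small $\omega$, this implies $\varrho\le Ce_i$. The case $g=0$ in the definition of $e_i$ also gives $|\|x\|^2-1|\le Ce_i$. Thus $|x_j-1|\le Ce_i$, and $\|w_i-w_j'\|\le Ce_i$. ∎

**Proof of Proposition 4.1.** Write $\rho=\rho_m(M,M')$. Taking coordinate vectors in (4) gives $|e|_m+|e'|_m\le C\rho$. Since $\|Wa_j'\|\le\lambda$, each $j$ satisfies $|w_i^\top a'_j|\ge c_1$ for at most $\lambda^2/c_1^2$ indices $i$. Lemma C.4 therefore gives $|r|_m\le C\rho$.

Distinct rows satisfy $\|w_i\pm w_k\|\ge\sqrt{2/\lambda}$. Hence the rows with $r_i<1/(2\sqrt\lambda)$ have distinct nearest rows in $W'$, up to sign. Extend this matching arbitrarily to a signed permutation, and relabel $M$ accordingly. Then $\|w_i-w_i'\|\le Cr_i$ for every $i$.

For $g\in\mathcal G$, put
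$$D_g=\Psi_g^M(W)-\Psi_g^{M'}(W),\qquad E_g=\Psi^{M'}_g(W)-\Psi^{M'}_g(W'),\qquad\Xi_g=\operatorname{diag}(\xi_{g,i}).$$
Lemma C.2(2) gives $A\Xi_g-A'\Xi'_g=D_g+E_g$. Multiply column $i$ by $w_i^\top$ and use $|w_i^\top a_i'-1|\le Cr_i$. This shows that $|\xi_{g,i}-\xi'_{g,i}|\le C(e_i+r_i)$. By Lemma C.2(3) and (10),
$$\|(A-A')\Xi_g\|_{[m]}=\|D_g+E_g+A'(\Xi_g'-\Xi_g)\|_{[m]}\le C\rho.$$
By Lemma C.3(1), there are diagonal matrices $\Lambda_g$ with $\|\Lambda_g\|\le1/\nu_1$ and $\sum_g\Xi_g\Lambda_g=\mathrm{Id}$. Thus (9) gives $\|A-A'\|_{[m]}\le C\rho$. The other bound follows from
$$\Sigma'(W-W')^\top=(A-A')-\{\Psi_0^M(W)-\Psi_0^{M'}(W)\}.\qquad∎$$

### C.3 Proof of Theorem 4.2

Put $\theta=\gamma/(20\lambda^2)$. Choose $c_*$ small enough that, by Proposition 4.1, every model $M$ under consideration has a relabelling with
$$\|\Gamma\|_{[m]},\ \|\Theta\|_{[m]}\le\theta\sqrt m,\qquad\text{where }\ \Gamma=A-A^0,\quad\Delta=W-W^0,\quad\Theta=\Sigma^0\Delta^\top.\tag{12}$$
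Fix such a relabelling for each model.

We work in the disjoint union of the $p$ source labels and the $p$ variable labels. A subset is a pair $(I,J)$, and it is *balanced* if $|I|=|J|$. An SCC $S$ defines the *block* $\mathsf S=(I_S,S)$. An *atom* of $M$ is a nonempty intersection $(I,J)=\mathsf S\cap\mathsf S^0$ of a block of $M$ with a block of $M^0$. The atom is *good* if

- (a) it is balanced;
- (b) $\|\Delta_{I,\cdot}\|\le\lambda\theta$;
- (c) $\|\Gamma_{F,I}\|\le\theta$ for every SCC $F$ of $M$ or of $M^0$.

Otherwise it is *bad*.

**Step 1: there are at most $6(m-1)$ bad atoms.** For an atom, let $\alpha$ count the singular values of $\Delta_{I,\cdot}$ above $\lambda\theta$. Let $\beta$ count those of $\Gamma_{S^0,I}$ above $\theta$.

If $b$ is supported on $I$, then $\Delta^\top b$ is supported on the window $H=N(S)\cup N^0(S^0)$. Hence $\|(\Theta b)_H\|\ge\|\Delta^\top b\|/\lambda$. Different atoms have disjoint source sets, so their singular vectors on the source side together form an orthonormal system. Therefore (12) gives $\sum\alpha\le m-1$. In the same way, $\sum\beta\le m-1$, and at most $m-1$ atoms violate (c).

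Split $S^0\setminus J$ into the variables $J_+$ later than $S$ in $M$ and the variables $J_-$ earlier than $S$. Since $W_{I,J_+}=0$ and $A_{J_-,I}=0$,
$$\mathrm{Id}_I=W^0_{I,S^0}A^0_{S^0,I}=W^0_{I,J}A^0_{J,I}-\Delta_{I,J_+}A^0_{J_+,I}-W^0_{I,J_-}\Gamma_{J_-,I}.\tag{13}$$
The right side is within $2\lambda^{3/2}\theta<1$ of a matrix of rank at most $|J|+\alpha+\beta$. Thus $|I|-|J|\le\alpha+\beta$. The differences $|I|-|J|$ sum to zero over all atoms, so at most $4(m-1)$ atoms are unbalanced. Adding the three counts proves the claim.

The *code* of $M$ lists its bad atoms and records which of them lie in the same block of $M$. Each atom is one of at most $p4^s$ subsets of blocks of $M^0$. List the groups consecutively and mark the start of each. This shows that there are at most
$$(1+2p4^s)^{6(m-1)}\tag{14}$$
codes.

**Step 2: models with the same code have the same blocks.** Let $M^1$ and $M^2$ share a code. A *cell* is a nonempty intersection $\mathsf S^0\cap\mathsf S^1\cap\mathsf S^2$ of blocks of the three models. A cell that meets a bad atom equals that atom. Every other cell lies in a good atom of $M^1$ and in a good atom of $M^2$, and we call it good.

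*Good cells are balanced.* Let $(I,J)$ be a good cell in $\mathsf S^0$. Every variable in $S^0\setminus J$ is earlier or later than the cell in $M^1$ or in $M^2$. Split these variables into four sets accordingly, and expand $\mathrm{Id}_I$ as in (13). Conditions (b) and (c) give
$$\|\mathrm{Id}_I-W^0_{I,J}A^0_{J,I}\|\le4\lambda^{3/2}\theta<1.$$
Hence $|I|\le|J|$. A good atom is balanced and is partitioned into good cells, so equality holds in each of them.

Now suppose that a block $\mathsf S^1$ meets more than one block of $M^2$. Let $\mathsf S^2$ be the earliest of these.

*There is a bad atom in $\mathsf S^1\cap\mathsf S^2$.* Among the cells in this set, let $(I,J)$ be the earliest in $M^0$, and suppose it is good. Each variable $j\in S^1\setminus J$ is later than the cell in $M^0$ or in $M^2$. In the first case $W^0_{I,j}=0$, and in the second $W^0_{I,j}=-\Delta^2_{I,j}$. Therefore
$$\|W^1_{I,S^1\setminus J}\|\le\|\Delta^1_{I,\cdot}\|+\|\Delta^2_{I,\cdot}\|\le2\lambda\theta<\gamma.$$
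The cell is a nonempty, balanced, proper subset of $\mathsf S^1$, so this contradicts (11).

*There is a bad atom in $\mathsf S^1\setminus\mathsf S^2$.* Among the cells in this set, let $(I,J)\subseteq\mathsf S^0$ be the latest in $M^0$. Break ties by taking the latest in $M^2$. Suppose this cell is good. Each variable $j\in S^1\setminus J$ is of one of two kinds:

- It is earlier than the cell in $M^0$. Then $A^0_{j,I}=0$.
- It belongs to $S^2\cup S^0$ and is earlier than the cell in $M^2$. Then $A^0_{j,I}=-\Gamma^2_{j,I}$.

Condition (c) now gives
$$\|A^1_{S^1\setminus J,I}\|\le\|\Gamma^1_{S^1,I}\|+\|\Gamma^2_{S^2,I}\|+\|\Gamma^2_{S^0,I}\|\le3\theta<\gamma/(2\lambda),$$
which again contradicts (11).

We have found two bad atoms that share a block in $M^1$ but not in $M^2$. This is impossible for equal codes. Hence each block of $M^1$ lies in a block of $M^2$. By symmetry, the blocks coincide.

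**Step 3: such models differ in at most $m-1$ external parents.** For each common SCC $S$, let $h_S=|P^1(S)\triangle P^2(S)|$, and put $h=\sum_Sh_S$. The matrix $Y_S=(W^1-W^2)_{I_S,\cdot}$ is supported on the columns $H=N^1(S)\cup N^2(S)$. Its $h_S$ columns in the symmetric difference each have norm at least $\gamma$. Let the columns of $Q_S$ be an orthonormal basis of their span. Since $\Theta^1-\Theta^2=\Sigma^0(W^1-W^2)^\top$,
$$\gamma^2h_S\le\|Y_S^\top Q_S\|_F^2\le2\lambda^2\big(\|\Theta^1_{H,I_S}Q_S\|_F^2+\|\Theta^2_{H,I_S}Q_S\|_F^2\big).$$
Moreover,
$$\|\Theta^1_{H,I_S}Q_S\|_F^2\le\|\Theta^1_{N^1(S),I_S}Q_S\|_F^2+\sum_{j\in P^2(S)\setminus P^1(S)}\|\Theta^1_{j,I_S}\|^2.$$
After summing over $S$, the two terms have the two forms in (4), so each is at most $\|\Theta^1\|_{[h]}^2$. The same holds for $\Theta^2$. By (9) and (12),
$$\gamma^2h\le8\lambda^2\theta^2m\lceil h/m\rceil.$$
If $h\ge m$, the right side is at most $16\lambda^2\theta^2h<\gamma^2h$. Thus $h\le m-1$.

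Each code therefore corresponds to at most $(1+p^2)^{m-1}$ patterns. Multiplying by (14) proves the theorem. ∎

## D Finite-sample proofs

Write $L=s+d+\log(p/\delta)$. At the cost of a constant factor, assume that the first part of the sample has $n$ observations and the second has $2n$.

### D.1 Pilots and test matrices

**Lemma D.1 (Pilots).** Let $\eta$ be sufficiently small.

1. If $n\ge CL/\eta^2$, the true model is locally consistent with probability at least $1-\delta/2$.
2. Let $W$ and $U$ belong to locally consistent regular models with the same pattern. There are block diagonal matrices $Q$ and $O$, with $Q$ a signed permutation and $\|O\|\le\lambda$, such that
$$\max_i\|(W-QU)_{i,\cdot}\|\le C\eta,\qquad\max_S\|(W-OU)_{S,\cdot}\|\le C\eta.$$

*Proof.* For part 1, there are at most $p^3$ sets $H$ in (5), each of size at most $3(s+d)$. Fix one. For bounded $u,v$ supported on $H$, consider the variables $v^\top Xg(u^\top X)$, $(v^\top X)(u^\top X)$ and $g'(u^\top X)$. Their sub-exponential norms are at most $C$. The norms of their increments are at most $C(\|u-u'\|+\|v-v'\|)$.

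Chain along $2^{-k}$-nets, which have log-cardinality at most $C(k+1)(s+d)$. Apply Bernstein's inequality to each increment at scale $k$, with confidence exponent $C(k+1)L$. After a union bound over $k$, $H$ and $g$, with probability at least $1-\delta/2$ all empirical means are within
$$C\sum_{k\ge0}2^{-k}\Big\{\sqrt{(k+1)L/n}+(k+1)L/n\Big\}\le C\sqrt{L/n}$$
of their expectations. This implies (5).

For part 2, call the models $M$ and $M'$, so that $U=W'$, and give them the same topological order. Condition (5) gives $e_i,e_j'\le2\eta$. By Lemma C.4, the rows of $W$ and $U$ match bijectively, up to sign, with error $C\eta$. If $i$ is matched to $j$, then $w_i^\top a_j'\neq0$ and $w_j'^\top a_i\ne0$. By triangularity, $i$ and $j$ lie in the same SCC. This gives $Q$.

Put $P=P(S)$. Since $Z_S$ is uncorrelated with $X_P$,
$$W_{S,S}^{-1}W_{S,P}=-\Sigma_{S,P}\Sigma_{P,P}^{-1}.$$
The same identity holds for $U$ and $\Sigma'$. By (5), $\|(\Sigma-\Sigma')_{N(S),N(S)}\|\le2\eta$, so the two right sides differ by at most $C\eta$. Take $O_{S,S}=W_{S,S}U_{S,S}^{-1}$. ∎

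**Lemma D.2 (Test matrices).** For each ordered pair of patterns in $\mathcal M$ and each $m$, there is a set $\mathcal V_m$ of at most $e^{Cm(s+d+\log p)}$ matrices of Frobenius norm at most one such that $\|Y\|_{[m]}\le4\max_{V\in\mathcal V_m}|\langle V,Y\rangle|$ for all $Y$.

*Proof.* The unit ball of a $k$-dimensional normed space has a $1/2$-net of size at most $5^k$. On this net, any seminorm attains at least half its supremum over the ball.

For the first term of (4), there are at most $p^{3m}$ choices of windows and supporting SCCs. Given these, the square root of that term is the supremum of $\langle\sum_kv_kb_k^\top,Y\rangle$. Here $v_k$ is supported on $H_k$, $\sum_k\|v_k\|^2\le1$ and $\|[b_1\cdots b_m]\|\le1$. These constraints describe unit balls of dimensions at most $2m(s+d)$ and $ms$. Take a net of each. The resulting matrices $\sum_kv_kb_k^\top$ have Frobenius norm at most one.

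For the second term, there are at most $(1+p^2)^m$ choices of pairs. Each requires a net of a Euclidean ball of dimension at most $ms$. ∎

### D.2 Concentration of pooled tests

A test at level $m$ needs error probability $e^{-cn\eta^2m}$, even when $\eta^2m$ is large. We obtain it by adding Gaussian noise to the data. We use two known results.

- **Smoothing** (Chen et al., 2021, Theorem 2). Let $Z,Z'$ be independent copies with $\mathbb E\exp\{(Z-Z')^2/a\}\le b$, and let $v>a$. The convolution of the law of $Z$ with $N(0,v)$ satisfies a log-Sobolev inequality with a constant depending only on $(a,b,v)$.
- **Quadratic forms** (Adamczak, 2015, Theorem 2.3). Let $Y$ be a centered random vector. Suppose that $\mathbb P(|\varphi(Y)-\mathbb E\varphi(Y)|\ge z)\le2e^{-z^2/K_0^2}$ for every convex 1-Lipschitz $\varphi$ and every $z>0$. Then, with $c$ depending only on $K_0$,
$$\mathbb P(|Y^\top QY-\mathbb EY^\top QY|\ge z)\le2\exp\big(-c\min\{z^2/\|Q\|_F^2,\ z/\|Q\|\}\big).$$

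**Lemma D.3 (Pooled estimates).** Fix $g\in\mathcal G_0$ and matrices $U,V$ with $\|U\|\le\sqrt\lambda$. There is a randomized statistic $\widehat f(g,U,V)$ of $2n$ observations such that, under every regular $M$ and for all $z>0$,
$$\mathbb P\big(|\widehat f-\langle V,\Psi_g^M(U)\rangle|>z\big)\le6\exp\big(-cn\min\{z^2/\|V\|_F^2,\ z/\|V\|\}\big).$$

*Proof.* Replace each observation by $Y=X+\sigma_0\zeta$, where $\sigma_0^2=4K^2\lambda$ and $\zeta$ is an independent standard Gaussian vector. In distribution,
$$Y=A(Z+2K\zeta_1)+(\sigma_0^2\,\mathrm{Id}-4K^2\Sigma)^{1/2}\zeta_2,$$
with independent standard Gaussian vectors $\zeta_1,\zeta_2$. Since $\mathbb E\exp\{(Z_i-Z_i')^2/(2K^2)\}\le4$, the smoothing result applies to each coordinate of $Z+2K\zeta_1$. By tensorization and Herbst's argument, Lipschitz functions of the entire smoothed sample have sub-Gaussian tails, with a constant independent of $n$ and $p$.

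For $g=0$, average $Y^\top VUY-\sigma_0^2\operatorname{tr}(VU)$ over the sample and apply the bound for quadratic forms.

Now let $g\in\mathcal G$ have frequency $t$. By Gaussian integration by parts, smoothing multiplies $\psi_g^M(u)$ by $e^{-t^2\sigma_0^2\|u\|^2/2}$. Put $\widetilde V=V\operatorname{diag}(e^{t^2\sigma_0^2\|u_i\|^2/2})$. Its norms are at most $C$ times those of $V$. Arrange the smoothed sample in $n$ independent pairs $(Y,Y')$, and let $\widehat f$ be the average of
$$Y^\top\widetilde V\{g(UY)-g(UY')\}-Y^\top\widetilde V\operatorname{diag}\{g'(UY')\}UY,$$
where $g$ and $g'$ act coordinatewise. The expectation is $\langle V,\Psi_g^M(U)\rangle$.

The average of the first term is a quadratic form in the centered vector that stacks all the pairs $(Y,\,g(UY)-g(UY'))$. This vector is a $C$-Lipschitz image of the smoothed sample. The matrix of the form has Frobenius norm at most $C\|V\|_F/\sqrt n$ and operator norm at most $C\|V\|/n$.

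Conditionally on all the $Y'$, the average of the second term is a quadratic form in the $Y$, with the same norm bounds. Its conditional mean is the average of
$$\sum_i g'(u_i^\top Y')\,u_i^\top\operatorname{Cov}(Y)\widetilde V_{\cdot,i}.$$
This average is a Lipschitz function of the $Y'$ with constant $C\|V\|_F/\sqrt n$. Adding the three tail bounds proves the lemma. ∎

### D.3 Proofs of Theorem 5.1 and Corollary 5.2

**The true model is accepted.** By Lemma D.1, it is retained with probability at least $1-\delta/2$. Condition on the first part of the sample, which fixes the pilots. By Theorem 4.2 and Lemma D.2, the true model faces at most $e^{Cm(s+d+\log p)}$ tests at level $m$. Each has $\|\overline V\|_F\le1$ and $\|\overline V\|\le1/(\eta\sqrt m)$. By Lemma D.3, the probability that some test fails is at most
$$6\sum_{m\ge1}\exp\{Cm(s+d+\log p)-cn\eta^2m\}\le\delta/2,$$
provided that $n\ge CL/\eta^2$.

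**All accepted models have the same pattern.** Let $M,M'$ be accepted, with patterns $\tau,\tau'$. We show that, for $m\le m_0$,
$$\rho_m(M,M')\le c_*\gamma\sqrt m\quad\Longrightarrow\quad\rho_m(M,M')\le C\eta\sqrt m,\tag{15}$$
with $C$ independent of $\epsilon$.

Under the hypothesis of (15), we have $\tau'\in\mathcal B_m(M)$ and $\tau\in\mathcal B_m(M')$. Both models therefore pass the level-$m$ tests for $(\tau,\tau')$. Put $Y_g=\Psi^M_g(U_\tau)-\Psi_g^{M'}(U_\tau)$. By (6), $|\langle\overline V,Y_g\rangle|\le2\eta\sqrt m$ for all $V\in\mathcal V_m(\tau,\tau')$.

Since $\|V\|_F\le1$, the singular values removed from $V$ sum to at most $\eta\sqrt m$. Also $\|Y_g\|\le C$, by Lemma C.2 for $g\in\mathcal G$ and directly for $g=0$. Thus $|\langle V,Y_g\rangle|\le C\eta\sqrt m$, and Lemma D.2 gives $\|Y_g\|_{[m]}\le C\eta\sqrt m$.

It remains to replace $U_\tau$ by $W$. Take $Q$ and $O$ from Lemma D.1. For $g\in\mathcal G$, replacing $U_\tau$ by $QU_\tau$ only permutes the columns of $Y_g$ within blocks and changes signs. Replacing $QU_\tau$ by $W$ then changes the matrix by at most $C\eta$ in operator norm, by Lemma C.2(3). For $g=0$,
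$$(\Sigma-\Sigma')W^\top=Y_0O^\top+(\Sigma-\Sigma')(W-OU_\tau)^\top,$$
and each column block of the last term has norm at most $C\eta$. In both cases (9) gives $\|\Psi_g^M(W)-\Psi_g^{M'}(W)\|_{[m]}\le C\eta\sqrt m$. Exchanging the models proves (15).

Choose $\epsilon$ so that $C\eta\le c_*\gamma/\sqrt2$ in (15). For $m\ge2$, its conclusion then gives
$$\rho_{m-1}\le\rho_m\le c_*\gamma\sqrt{m/2}\le c_*\gamma\sqrt{m-1}.$$
The hypothesis of (15) holds at $m_0$, because $\rho_m\le C\sqrt p$ by (9). By downward induction it holds at $m=1$. Theorem 4.2 now gives $\tau=\tau'$.

**Measurability.** The search may be restricted to a countable subclass that is dense, within each pattern, in $W$ and in the weak topology on the source laws. Selections then take the first eligible model. Fix a member with the true pattern whose vectors $\psi_g(u)$ are within $\eta/(2\sqrt p)$ of the true ones, uniformly over $\|u\|\le\sqrt\lambda$. The acceptance argument, applied to the tests of this member with halved tolerances, shows that it is accepted. ∎

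**Proof of Corollary 5.2.** Part 1 combines Theorems 3.1 and 5.1. For part 2, every SCC satisfies $|P(S)|\gamma^2\le\|W_{S,\cdot}\|_F^2\le\lambda s$. Hence $d$ may be replaced by $\min\{d,\lambda s/\gamma^2\}$ in Theorem 5.1. The class in part 3 lies between $\mathcal M_{p,k,0}(\gamma)$ and $\mathcal M_{p,k,k}(\gamma)$. ∎

## E Comparison of separation conditions

We recall OHP's margins. In this appendix, $e_J(P)$ is the population least-squares residual of $X_J$ on $X_P$. Consider triples $(F,J,P)$ in which $F$ is closed under taking parents, $\varnothing\ne J\subseteq F^c$, $P\subseteq F$ and $|J|+|P|\le s_{\max}+d_B$.

- $\Delta_{\rm par}$ is the minimum of $\max_{j\in J,\,k\in F}|\operatorname{Cov}(e_j(P),X_k)|$ over triples with $e_J(P)\ne e_J(F)$.
- $\Delta_{\mathcal D}$ is the minimum of $\max_{j\in J,\,l\notin F\cup J}\mathcal D(e_j(P),e_l(P\cup J))$ over triples with $e_J(P)=e_J(F)$ in which $J$ has a parent outside $F\cup J$.

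The score $\mathcal D$ is evaluated after scaling both arguments to unit variance.

**Proof of Proposition 5.3.** Fix an SCC $S$. Let $F$ be the set of its ancestors outside $S$, and put $P=P(S)$. Then
$$X_S=-A_{S,S}W_{S,P}X_P+A_{S,S}Z_S,$$
and $Z_S$ is independent of $X_F$.

For $k\in P$, it follows that
$$e_S(P\setminus\{k\})=A_{S,S}Z_S-A_{S,S}W_{S,k}\,e_k(P\setminus\{k\})\ne e_S(F).$$
Each coordinate has covariance of magnitude at most $\lambda^{3/2}\|W_{S,k}\|$ with any variable in $F$. Thus $\Delta_{\rm par}\le\lambda^{3/2}\|W_{S,k}\|$.

Next take $I,J$ as in (3), and put $\theta=\|W_{I,S\setminus J}\|$. We may assume that $\theta$ is below a small constant. The triple $(F,J,P)$ enters the definition of $\Delta_{\mathcal D}$. Two applications of Lemma C.1 give $\|A_{J,S\setminus I}\|\le2\lambda\theta$ and $\|(A_{J,I})^{-1}\|\le2\sqrt\lambda$. In particular, each $e_j(P)=A_{j,S}Z_S$ with $j\in J$ is within $C\theta$ in $L^2$ of a function of $Z_I$.

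For $l\notin F\cup J$, write $e_l(P\cup J)=b^\top Z$, where $\|b\|\le\sqrt\lambda$. This residual is uncorrelated with $e_J(P)$, so $A_{J,I}b_I=-A_{J,S\setminus I}b_{S\setminus I}$. Hence $\|b_I\|\le C\theta$. The pair $(e_j(P),e_l(P\cup J))$ is therefore within $C\theta$ in $L^2$ of an independent pair. Both residual variances lie in $[\lambda^{-1},\lambda]$, so this remains true after standardization.

Before scaling, each of the two scores has the form
$$\mathbb E\big[k(Y_1,Y_2)\{k(Y_1',Y_2')+k(Y_3',Y_4')-2k(Y_1',Y_3')\}\big],$$
where the $(Y_i,Y_i')$ are independent copies of the pair and $k$ is the distance or the Gaussian kernel. This expression vanishes for independent pairs. By Cauchy–Schwarz, it is Lipschitz on bounded subsets of $L^2$. Hence $\Delta_{\mathcal D}\le C\theta$. ∎
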